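\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\ve}{\varepsilon}
\newcommand{\cf}{\mathcal F}
\newcommand{\ck}{\mathcal K}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbf I}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pf}{\noindent{\bf Proof. }}
\newcommand{\epf}{\hfill$\blacksquare$\medskip}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Exact Rate of Convergence of Stochastic Approximation under Moving Truncations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove an integral test for the almost sure error of truncated stochastic approximation. The truncation sets, the matrix step-sizes and the regression functions may all be random and depend on time. For the classical procedure, the test is necessary and sufficient for a bound to hold under every admissible sequence of truncations. Its constant and its exponent are explicit, and both can be larger than for the untruncated procedure. The exponent can be any real number $d\ge1$, already in the plane. The slowest convergence is produced by a non-random sequence of narrowing cones.
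\end{abstract}

\section{Introduction}

This paper takes up a question studied by Sharia and Zhong (2016). How fast does a stochastic approximation (SA) procedure converge, with probability one, if at each step it is returned to a convex set that moves with time?

The answer can already be seen in the simplest example. Let $\ve_t$ be centred i.i.d.\ vectors in $\R^m$ with covariance $\Sigma\ne0$ and a finite moment of some order above two. Let $R(z)=z^0-z$, and consider the recursion of Robbins and Monro (1951) followed by the projection $\Phi_{U_t}$ onto a closed convex set $U_t$:
\[
Z_t=\Phi_{U_t}\big(Z_{t-1}+t^{-1}[R(Z_{t-1})+\ve_t]\big).
\]
If $U_t=\R^m$, then $Z_t-z^0$ is a sample mean, and the Kolmogorov--Erd\H{o}s--Feller test applies (Erd\H{o}s (1942), Feller (1946); see Einmahl (2021) for vectors). For a non-decreasing sequence $\psi_t\ge1$,
\begin{equation}\label{intro}
t\|Z_t-z^0\|^2\le\sigma^2\psi_t\ \text{ eventually}
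\quad\Longleftrightarrow\quad
\sum_t t^{-1}\psi_t^{d/2}e^{-\psi_t/2}<\infty ,
\end{equation}
where $\sigma^2$ is the largest eigenvalue of $\Sigma$ and $d$ is its multiplicity.

Projection onto a convex set containing $z^0$ never increases the distance to $z^0$. One might therefore expect the same bounds to survive truncation, but they do not. We show that the bounds valid for all such truncations are exactly those for which the series in \eqref{intro} converges with
\[
d=\tr\Sigma/\sigma^2 .
\]
For a general function $R$, truncations can increase the constant $\sigma^2$ as well.

In statistics, the sets $U_t$ express constraints on a parameter or come from an auxiliary estimator, and efficiency calls for random matrix step-sizes. This led Sharia (2014) to the general procedure \eqref{TSA} below. The main result on its rate is Lemma 3.9 of Sharia and Zhong (2016); we use the numbering of the arXiv version. It gives convergence of $(Z_t-z^0)^TC_t(Z_t-z^0)$ under a one-sided condition on the drift and a summability condition on the errors. For step-sizes $t^{-\epsilon}$, $1/2<\epsilon\le1$, and bounded variances, it yields $\|Z_t-z^0\|^2=O(t^{-\delta})$ for every $\delta<2\epsilon-1$ (their Corollary 4.5). Liu, Xie and Zhang (2026) reach the same exponents for contractive procedures with Markovian noise.

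Sharper results are known in two directions. Without truncations and for smooth $R$, there are laws of the iterated logarithm and strong approximations: see Gaposhkin and Krasulina (1974), Kersting (1977), Pelletier (1998), and Koval and Schwabe (2003). These rest on linearisation, which carries over to truncated procedures when the truncations eventually stop (Sharia and Zhong (2017)). For projections that may act indefinitely, the closest work is that of Pham, Rinaldo and Sarkar (2025), which extends Rakhlin, Shamir and Sridharan (2012). It gives time-uniform bounds of order $t^{-1}\log\log t$ for bounded or sub-Gaussian errors, without identifying the best constant.

Our results are as follows. Theorem \ref{main} is an integral test for the general procedure, with a random clock and random matrix weights. It replaces the summability of the errors by a bound on a single normalised error. Theorem \ref{upper} computes the constant and the exponent for step-sizes of order $t^{-\epsilon}$, $0<\epsilon\le1$. It needs no differentiability of $R$, and for $\epsilon=1$ it needs only two moments of i.i.d.\ errors. Theorem \ref{lower} is the converse. Under slightly stronger assumptions, one non-random sequence of truncations makes the error cross every boundary for which the series diverges. To our knowledge, neither the best constant over moving truncations nor the corresponding test was known.

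Two of the ideas we use come from earlier work. Motoo (1959) described the upper functions of a recurrent diffusion through its scale function, and our Lyapunov functions are perturbed scale functions, applied to the radial part in the manner of Lamperti (1960). The ratio of total to radial variance appears as the dimension of a Bessel process in the work of Georgiou, Mijatovi\'c and Wade (2018) on non-homogeneous random walks.

\section{Main objects and notation}

Let $(\Omega,\cf,(\cf_t)_{t\ge0},P)$ be a filtered probability space, and write $E_{t-1}$ for the conditional expectation given $\cf_{t-1}$. Fix $z^0\in\R^m$. Following Sharia (2014), we study an adapted process satisfying
\begin{equation}\label{TSA}
Z_t=\Phi_{U_t}\Big(Z_{t-1}+\gamma_t(Z_{t-1})\big[R_t(Z_{t-1})+\ve_t(Z_{t-1})\big]\Big),\qquad t\ge1,
\end{equation}
where $R_t(z^0)=0$. The argument $Z_{t-1}$ will be omitted. The matrix $\gamma_t$ and the vector $R_t$ are predictable. The error $\ve_t$ is $\cf_t$-measurable, with $E_{t-1}\ve_t=0$ and $E_{t-1}\|\ve_t\|^2<\infty$. The sets $U_t$ are \textbf{admissible}: they are closed and convex, $\Phi_{U_t}(z)$ is $\cf_t$-measurable for each $z$, and $z^0\in U_t$ eventually. In particular, $U_t$ may depend on the current error.

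Let $C_t$ be a predictable process of positive definite matrices. Put $\Delta_t=Z_t-z^0$ and
\[
X_t=C_t^{1/2}\Delta_t,\qquad V_t=\|X_t\|^2,\qquad
Y_t=C_t^{1/2}(\Delta_{t-1}+\gamma_tR_t),\qquad \xi_t=C_t^{1/2}\gamma_t\ve_t .
\]
Our conditions involve the predictable processes
\[
S_t=E_{t-1}\|\xi_t\|^2,\qquad Q_t=E_{t-1}(Y_t^T\xi_t)^2,\qquad
\ck_t=\|Y_t\|^2+S_t-V_{t-1}.
\]
Here $\ck_t$ is the drift used by Sharia and Zhong (2016). We keep their condition on the truncations:
\begin{description}
\item[(V1)] $V_t\le\|Y_t+\xi_t\|^2$ eventually.
\end{description}
If $C_t$ is a multiple of the identity matrix $\I$, then every admissible sequence satisfies (V1).

\medskip\noindent\textbf{\emph{Convention.}}
\begin{itemize}
\item Relations between random variables hold almost surely. \emph{Eventually} means for all $t$ beyond a finite random time. The constants in $O(\cdot)$ may be random.
\item The letters $c,c_0,c_1,\dots$ denote positive non-random constants, and $c$ may change from line to line.
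\item Symmetric matrices are ordered as quadratic forms.
\item $\log_2=\log\log$, $\log_3=\log\log\log$, and so on.
\end{itemize}

\section{Rate of convergence}

Throughout this section, $\rho_t$ is a predictable process with values in $[0,1]$, and
\[
\tau_t=3+\sum_{j=1}^t\rho_j
\]
is the clock of the procedure. We begin with a rough bound, which will be used to check the conditions of the main theorem.

\begin{lemma}\label{rough}
Assume (V1). Let $L\ge1$ be a finite random variable such that eventually $\|\xi_t\|\le L$ and
\begin{description}
\item[(C1)] $\ck_t\le\rho_t(L-V_{t-1}/L)$ and $S_t\le L\rho_t$.
\end{description}
Then
\begin{description}
\item[(a)] $V_t=O\big((\log\tau_t)^2\big)$;
\item[(b)] if $\rho_t$ is non-random, then $\sum_tp_t(1+V_{t-1})^q<\infty$ for every $q>0$ and every non-random summable sequence $p_t\ge0$.
\end{description}
\end{lemma}

\pf We first localise. Fix an integer $n\ge1$ and replace $L$ by the constant $n$. For $t\ge n$, let $J_t$ be the indicator of the event that all the assumed inequalities, including (V1), hold at the steps $n+1,\dots,t$. Let $J_t'$ be $J_{t-1}$ times the indicator that the predictable inequalities, here those in (C1), hold at step $t$. Then $J_t'$ is predictable and $J_t\le J_t'\le J_{t-1}$. The inequalities become weaker as $L$ grows. Hence for almost every $\omega$ there is an $n$ with $J_t=1$ for all $t\ge n$, and it is enough to prove the assertions on that event.

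Work on $\{J_t'=1\}$ and write $v=V_{t-1}$, $w=1+v$, $y=\|Y_t\|^2$. By (C1),
\begin{equation}\label{ybound}
y\le v+\ck_t\le v+L\le Lw .
\end{equation}
Put
\[
\lambda=\frac1{2L^2},\qquad g(x)=e^{\lambda\sqrt{1+x}},\qquad
\chi=\frac{2Y_t^T\xi_t+\|\xi_t\|^2}{2\sqrt w}.
\]
If $J_t=1$, concavity of the square root gives
\[
\sqrt{1+V_t}\le\sqrt w+\frac{y-v}{2\sqrt w}+\chi ,
\]
and also $|\lambda\chi|\le2\lambda L\|\xi_t\|\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
\[
J_te^{\lambda\chi}\le1+\lambda\chi+(2\lambda L\|\xi_t\|)^2 .
\]
This inequality holds for $J_t=0$ too, because $\chi\ge-L\|\xi_t\|$ makes its right side positive. The conditional mean of the right side is $1+\lambda S_t/(2\sqrt w)+2\lambda S_t$. Therefore
\[
E_{t-1}\{J_tg(V_t)\}\le g(v)\exp\Big\{\lambda\rho_t\Big[\frac{L-v/L}{2\sqrt w}+2L\Big]\Big\}.
\]
The square bracket is at most $3L$, and it is at most $-1$ when $v$ exceeds a constant. On $\{J_t'=0\}$ the left side vanishes. Thus, for all $t>n$,
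\[
E_{t-1}\{J_tg(V_t)\}\le(1-\lambda\rho_t/2)J_{t-1}g(V_{t-1})+c\rho_t .
\]
Since $\sum_t\rho_t/\tau_t^2<\infty$, Lemma \ref{RS}(b) in the Appendix gives $J_tg(V_t)=O(\tau_t^2)$, which proves (a). For non-random $\rho_t$, induction gives $E\{J_tg(V_t)\mid\cf_n\}\le\max\{g(V_n),2c/\lambda\}$. Hence $\sum_{t>n}p_tJ_{t-1}g(V_{t-1})<\infty$, which proves (b). \epf

\begin{theorem}\label{main}
Assume (V1). Let $d\ge0$ and $\alpha\in(0,1]$ be constants, and let $L\ge1$ be a finite random variable such that eventually (C1) holds together with
\begin{description}
\item[(C2)] $\displaystyle \ck_t+\Big(1-\frac d{1+V_{t-1}}\Big)Q_t\le\frac{L\rho_t}{(1+V_{t-1})^\alpha}$;
\item[(C3)] $\|\xi_t\|\le L(1+V_{t-1})^{-3/2-\alpha}$.
\end{description}
Let $\psi_t\ge1$ be predictable and non-decreasing. Then, on the event where
\begin{equation}\label{test}
\sum_{t=1}^\infty\rho_t\,\psi_t^{d/2}e^{-\psi_t/2}<\infty ,
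\end{equation}
the difference $(Z_t-z^0)^TC_t(Z_t-z^0)-\psi_t$ is bounded above. It tends to $-\infty$ if in addition $\psi_t\to\infty$.
\end{theorem}

\pf Localise as in Lemma \ref{rough}, counting (C2) among the predictable inequalities, and keep the notation $v,w,y$. Let $c_L$ be the constant of Lemma \ref{scale}, and put $c_1=L^2c_L$ and $D=2L(L+c_1)$. The function
\[
k(x)=\max\Big\{\frac12,\ 1-\frac d{1+x}-\frac D{(1+x)^{1+\alpha}}\Big\}
\]
is non-decreasing, and $k'(x)\le2(1-k(x))/(1+x)\le1$ wherever $k(x)>1/2$. Let $f$ and $H$ be the functions associated with $k$ in Lemma \ref{scale}.

Work on $\{J_t'=1\}$. By (V1), \eqref{ybound}, (C3) and Lemma \ref{scale}(b),
\[
J_tf(V_t)\le H(Y_t,\xi_t)+Lc_Lf'(y)w^{-\alpha}\|\xi_t\|^2 .
\]
For $J_t=0$ this is true because $H\ge0$. Take conditional expectations and then use convexity in the form $f(y)+f'(y)x\le f(y+x)$:
\begin{align}
E_{t-1}\{J_tf(V_t)\}&\le f(y)+f'(y)\big[S_t+k(y)Q_t+c_1\rho_tw^{-\alpha}\big]\notag\\
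&\le f\big(v+\ck_t+k(y)Q_t+c_1\rho_tw^{-\alpha}\big).\label{step}
\end{align}
Choose $v_1$ so that $k(x)>1/2$ and $L-x/L\le-(1+x)/(2L)$ for $x\ge v_1$.

Let $v\ge v_1$. Then $\ck_t\le-\rho_tw/(2L)$, and so $y\le v$. With $\mu=Dw^{-1-\alpha}<1/2$, we have $k(y)\le k(v)\le(1-\mu)(1-d/w)$. By (C2),
\begin{align*}
\ck_t+k(y)Q_t&\le(1-\mu)\big[\ck_t+(1-d/w)Q_t\big]+\mu\ck_t\\
&\le\Big(L-\frac D{2L}\Big)\rho_tw^{-\alpha}=-c_1\rho_tw^{-\alpha}.
\end{align*}
Hence \eqref{step} is at most $f(v)$.

Let $v<v_1$. Then $\ck_t\le L\rho_t$ and $Q_t\le yS_t\le L^2(1+v_1)\rho_t$, so \eqref{step} is at most $f(v)+c\rho_t$. We have shown that, for all $t>n$,
\begin{equation}\label{super}
E_{t-1}\{J_tf(V_t)\}\le J_{t-1}f(V_{t-1})+c\rho_t ,
\end{equation}
where $c$ depends only on $L,d,\alpha$.

By Lemma \ref{scale}(c), condition \eqref{test} is equivalent to $\sum_t\rho_t/f(\psi_t)<\infty$. On this event Lemma \ref{RS}(b) shows that $J_tf(V_t)/f(\psi_t)$ is bounded, and that it tends to zero if $\psi_t\to\infty$. Both assertions follow, since $1/4\le(\log f)'\le1/2$. \epf

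\begin{remark}\label{remC}{\rm
(a) Condition (C1) says that $V_t$ is pulled back from large values. Condition (C2) compares $V_t$ with the diffusion whose generator is $(d-v)\partial_v+2v\partial_v^2$. Neither condition involves the eigenvalues of $C_t$ or a lower bound on the variance.

(b) By Lemma \ref{rough}(a), under (V1) and (C1) the condition $\|\xi_t\|=O((\log\tau_t)^{-4})$ implies (C3) for every $\alpha\le1/2$.

(c) The process $\psi_t=2\log\tau_t+\kappa\log_2\tau_t$ satisfies \eqref{test} for $\kappa>d+2$. So on $\{\tau_t\to\infty\}$,
\[
\limsup_{t\to\infty}\frac{V_t-2\log\tau_t}{\log_2\tau_t}\le d+2 .
\]

(d) Some restriction like (C3) is unavoidable. For $t\ge2$, let the errors be independent, equal to $\pm\sqrt{t\log t}$ with probability $1/(2t\log t)$ each, and zero otherwise. They have unit variance. Yet by the Borel--Cantelli lemma their squared sample mean exceeds $ct^{-1}\log t$ infinitely often.
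}\end{remark}

The proof also gives a bound that is uniform in time.

\begin{corollary}
Let $L$ be non-random, let $V_0\le L$, and let $\psi_t\ge1$ be predictable and non-decreasing. Assume that the inequalities in (V1) and (C1)--(C3) hold at each step $t\ge1$, up to and including the first step with $V_t>\psi_t$. Then, with $c$ depending only on $L,d,\alpha$,
\[
P\{V_t>\psi_t\text{ for some }t\ge1\}\le c\,E\Big\{\psi_1^{d/2}e^{-\psi_1/2}+\sum_{t=1}^\infty\rho_t\psi_t^{d/2}e^{-\psi_t/2}\Big\}.
\]
\end{corollary}

\pf Define $J_t$ from time $0$ with the given $L$, and put $\psi_0=\psi_1$. By \eqref{super}, the process $J_tf(V_t)/f(\psi_t)-c\sum_{j=1}^t\rho_j/f(\psi_j)$ is a supermartingale. Its first term is non-negative and exceeds $1$ at the first crossing. Stop it there, take expectations, and apply Lemma \ref{scale}(c). \epf

The next corollary finds a suitable normalisation and clock automatically.

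\begin{corollary}\label{auto}
Assume (V1). Let $q_t>0$ and $s_t\ge0$ be predictable, let $d\ge1$, and put
\[
B_0=1,\qquad B_t=q_tB_{t-1}+s_t,\qquad\rho_t=s_t/B_t .
\]
Assume that
\begin{description}
\item[(N1)] $\ck_t\le(q_t-1)V_{t-1}+ds_t$ and $E_{t-1}\xi_t\xi_t^T\le s_t\I$ eventually;
\item[(N2)] $\|\xi_t\|^2=O\big(B_t(\log\tau_t)^{-8}\big)$.
\end{description}
Then the conclusions of Theorem \ref{main} hold with $C_t/B_t$ in place of $C_t$.
\end{corollary}

\pf Let all the notation refer to $C_t/B_t$. Since $q_tB_{t-1}/B_t=1-\rho_t$, condition (N1) gives
\[
\ck_t\le\rho_t(d-v),\qquad S_t\le m\rho_t,\qquad Q_t\le\rho_ty .
\]
Thus (C1) holds. If $v\ge d$, then $y\le v$, and the left side of (C2) is at most $\rho_t[d-v+(1-d/w)v]=d\rho_t/w$. If $v<d$, then $y\le2d$ and that side is at most $3d\rho_t$. So (C2) holds with $\alpha=1/2$, and (C3) follows from (N2) by Remark \ref{remC}(b). \epf

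\begin{remark}{\rm
The proof of Lemma 3.9 in Sharia and Zhong (2016) shows that their drift condition (R1) implies (N1) with $d=1$, with $q_t\ge1$ such that $\prod_tq_t<\infty$, and with
\[
s_t=\lambda_{\max}(C_t)\,E_{t-1}\|\gamma_t(R_t+\ve_t)\|^2 .
\]
In their Corollaries 3.12 and 4.5, the remaining condition (R2) is verified through $\sum_ts_t<\infty$. In that case (N2) is automatic, and a constant $\psi_t$ recovers their rate $V_t=O(1)$. Corollary \ref{auto} also applies when $\sum_ts_t=\infty$.
}\end{remark}

\section{The classical problem}

Let $a_t=t^\epsilon$ with $0<\epsilon\le1$, and write \eqref{TSA} as
\[
Z_t=\Phi_{U_t}\big(Z_{t-1}+a_t^{-1}[b_t+e_t]\big),\qquad b_t=a_t\gamma_tR_t,\quad e_t=a_t\gamma_t\ve_t .
\]
The classical procedure has $\gamma_t=a_t^{-1}\I$ and $R_t=R$, but random matrix factors and changing regression functions are still allowed.

Let $A$ and $\Sigma$ be non-random $m\times m$ matrices, with $\Sigma$ symmetric and $\Sigma\ge0$. Fix $\eta\in(0,1]$ and put $\delta_t=\|\Delta_{t-1}\|^\eta+t^{-\eta}$. Consider the following conditions.
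\begin{description}
\item[(A1)] $\Delta_{t-1}^Tb_t\le-\Delta_{t-1}^TA\Delta_{t-1}+O(\delta_t\|\Delta_{t-1}\|^2)$ and $\|b_t\|=O(\delta_t)$.
\item[(A2)] $E_{t-1}e_te_t^T\le\Sigma+O(\delta_t)\I$.
\item[(A3)] There are random variables $L<\infty$ and $\zeta\ge0$, with $E\zeta^{2/\epsilon}<\infty$, such that eventually
\[
P(\|e_t\|>x\mid\cf_{t-1})\le L\,P(\zeta>x)\quad\text{for all }x>0 .
\]
\end{description}
Put $M=A+A^T$ if $\epsilon<1$, and $M=A+A^T-\I$ if $\epsilon=1$. We distinguish two cases.

In the \textbf{regular case}, $M$ is positive definite. We then set $\ell_t=1$ and
\[
\sigma^2=\max_{u\ne0}\frac{u^T\Sigma u}{u^TMu},\qquad
s_*=\min\{u^T\Sigma u:\ \|u\|=1,\ \Sigma u=\sigma^2Mu\}.
\]
In the \textbf{critical case}, $\epsilon=1$ and $M\ge0$ is singular. We then set $\ell_t=\max(1,\log t)$ and
\[
\sigma^2=s_*=\max\{u^T\Sigma u:\ \|u\|=1,\ Mu=0\}.
\]
For the rest of this section, one of these cases is assumed to hold, with $\sigma>0$. Let $u_*$ be a unit vector at which the extremum defining $s_*$ is attained, and put
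\begin{equation}\label{const}
d=\frac{\tr\Sigma}{s_*}\ge1,\qquad\rho_t=\frac1{a_t\ell_t},\qquad
V_t=\frac{a_t}{\sigma^2\ell_t}\|Z_t-z^0\|^2 .
\end{equation}

\begin{theorem}\label{upper}
Let $U_t$ be any admissible sequence, and assume (A1)--(A3) and $Z_t\to z^0$. Let $\psi_t\ge1$ be predictable and non-decreasing. Then, with the notation \eqref{const}, $V_t-\psi_t\to-\infty$ on the event where \eqref{test} holds.
\end{theorem}

\pf By rescaling $z$ we may take $\sigma=1$. If $\epsilon<1$, we may also decrease $\eta$ so that $\eta\le1-\epsilon$. Since $\sum_t\rho_t=\infty$, condition \eqref{test} forces $\psi_t\to\infty$. So it is enough to verify (C1)--(C3), which we do with $\alpha=1$.

For any scalar weights $C_t=h_t\I$, condition (V1) holds, $\xi_t=h_t^{1/2}a_t^{-1}e_t$, and
\begin{equation}\label{Yid}
\|Y_t\|^2=\frac{h_t}{h_{t-1}}\Big(V_{t-1}+\frac{2h_{t-1}}{a_t}\Delta_{t-1}^Tb_t\Big)+\frac{h_t}{a_t^2}\|b_t\|^2 .
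\end{equation}
By (A3) and the conditional Borel--Cantelli lemma, $\|e_t\|\le a_t^{1/2}$ eventually.

\emph{Step 1: $\ell_t\delta_t\to0$.} This is clear in the regular case. In the critical case, take for the moment $h_t=t^{1/2}$. As $A+A^T\ge\I$, we get
\[
\ck_t\le-\big(\tfrac12-o(1)\big)t^{-1}V_{t-1}+O(t^{-3/2}),\qquad S_t=O(t^{-3/2}),\qquad\xi_t\to0 .
\]
Lemma \ref{rough}(a), with clock increments $1/t$, gives $\|\Delta_t\|=O(t^{-1/5})$, and the claim follows.

\emph{Step 2: condition (C1).} From now on $h_t=a_t/\ell_t$, so that $\xi_t=\rho_t^{1/2}e_t$. In the regular case $h_t/h_{t-1}=1+\epsilon/t+O(t^{-2})$, and we put $M_t=M$. In the critical case $h_t/h_{t-1}=1+1/t-\rho_t+O(t^{-2})$, and we put $M_t=\I+\ell_tM$. By \eqref{Yid} and (A1),
\begin{equation}\label{Yexp}
\|Y_t\|^2\le V_{t-1}-\rho_tX_{t-1}^TM_tX_{t-1}+O\big(\rho_t\ell_t\delta_t(1+V_{t-1})\big).
\end{equation}
Since $M_t\ge c\I$, Step 1 and (A2) give (C1). Also $\|\xi_t\|\le1$ eventually. Both parts of Lemma \ref{rough} therefore apply, and
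\begin{equation}\label{apriori}
V_t=O\big((\log\tau_t)^2\big)=O\big((\log t)^2\big).
\end{equation}
Write $o_*$ for any term that is $O(t^{-c})$ for some $c>0$. Such terms absorb powers of $V_{t-1}$ and $\ell_t$. By \eqref{apriori}, $\delta_t=o_*$ and $Y_t-X_{t-1}=o_*$. With $x=X_{t-1}$, it follows that
\[
\ck_t\le\rho_t(ds_*-x^TM_tx+o_*),\qquad Q_t\le\rho_t(x^T\Sigma x+o_*).
\]

\emph{Step 3: condition (C2).} Let $v=\|x\|^2$ and $w=1+v$. If $w\le d$, the left side of (C2) is at most $\ck_t$, and (C1) gives the required bound. If $w>d$, that side is at most $\rho_t(G_t+o_*)$, where
\[
G_t=ds_*-x^TM_tx+(1-d/w)x^T\Sigma x .
\]
Since $o_*=O(1/w)$, it remains to show that $G_t\le c/w$ eventually.

In the regular case, $M-\Sigma\ge0$. Let $r$ be the distance from $x$ to the kernel of $M-\Sigma$. Splitting $x$ along this kernel and its orthogonal complement gives
\[
x^T(M-\Sigma)x\ge c_1r^2,\qquad x^T\Sigma x\ge s_*v-c_2r\sqrt v .
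\]
Hence
\[
G_t=ds_*-x^T(M-\Sigma)x-\frac dw\,x^T\Sigma x
\le\frac{ds_*}w-c_1r^2+\frac{dc_2r}{\sqrt w}\le\frac cw .
\]
In the critical case, $s_*=1$. Let $r$ be the distance from $x$ to the kernel of $M$. Then $x^TM_tx\ge v+c_1\ell_tr^2$ and $x^T\Sigma x\le v+c_2r\sqrt v$, so
\[
G_t\le\frac dw-c_1\ell_tr^2+c_2r\sqrt v\le\frac dw+\frac{cv}{\ell_t}.
\]
Here $\tau_t\sim\log_2t$, so \eqref{apriori} gives $w^2=o(\ell_t)$. This is the required bound.

\emph{Step 4: condition (C3).} Put $q=2+5/\epsilon$ and
\[
p_t=\sum_{j\ge1}j^{-q}P\big(\zeta>a_t^{1/2}j^{-5/2}\big).
\]
Summing first over $t$, we find $\sum_tp_t\le E\zeta^{2/\epsilon}\sum_jj^{-2}<\infty$. Keeping only the term $j=\lceil1+V_{t-1}\rceil$ and using (A3), we have eventually
\[
P\big(\|e_t\|>a_t^{1/2}(1+V_{t-1})^{-5/2}\mid\cf_{t-1}\big)\le2^qL(1+V_{t-1})^qp_t .
\]
The right side is summable by Lemma \ref{rough}(b). The conditional Borel--Cantelli lemma now gives (C3). \epf

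\begin{remark}{\rm
(a) The convergence $Z_t\to z^0$ is also assumed in Corollaries 4.5 and 4.7 of Sharia and Zhong (2016), and their Corollary 3.7 gives sufficient conditions for it. It is automatic when the diameters of the $U_t$ tend to zero.

(b) Their condition (B1) on the drift corresponds to $A=\I/2$. This is regular for $\epsilon<1$ and critical for $\epsilon=1$. In both cases $\sigma^2=\lambda_{\max}(\Sigma)$ and $d=\tr\Sigma/\sigma^2$.

(c) The requirement $\|b_t\|=O(\delta_t)$ can be relaxed to $\|b_t\|\le b$ eventually, for a constant $b$, at the price of taking $d=(\tr\Sigma+b^2)/s_*$. The only change in the proof is an extra term $\rho_tb^2$ in \eqref{Yexp}, which is included in $\rho_tds_*$.
}\end{remark}

We now construct the slowest truncations. Fix $p>2/\epsilon$, put $\beta=\epsilon/2-1/p$ and $\vartheta_t=t^{-\beta/3}$, and define
\[
\Lambda_t=\Big\{x:\ u_*^Tx\ge\sqrt{1-\vartheta_t^2}\,\|x\|\Big\},\qquad
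U_t^*=z^0+\big\{x\in\Lambda_t:\ \|x\|\le\sigma t^{-\epsilon/4}\big\}.
\]
Thus $\Lambda_t$ is the circular cone with axis $u_*$ and half-angle $\arcsin\vartheta_t$. The sets $U_t^*$ are non-random, compact, nested and admissible. The cones narrow fast enough to hold the error near the direction $u_*$, but remain wide compared with a single step. As a result, the noise across the axis still contributes its whole variance to $V_t$.

\begin{theorem}\label{lower}
Let $U_t=U_t^*$. Assume (A3) with $E\zeta^p<\infty$, and
\begin{description}
\item[(A4)] $b_t=-A\Delta_{t-1}+O(\delta_t\|\Delta_{t-1}\|)$ and $E_{t-1}e_te_t^T=\Sigma+O(\delta_t)$.
\end{description}
Let $\psi_t\ge1$ be non-random and non-decreasing. If, with the notation \eqref{const}, the series in \eqref{test} diverges, then
\[
\limsup_{t\to\infty}(V_t-\psi_t)=+\infty .
\]
\end{theorem}

\pf Clearly $Z_t\to z^0$, and (A4) implies (A1) and (A2). We take $\sigma=1$ and use Steps 1 and 2 of the previous proof. In particular, \eqref{apriori} and Lemma \ref{rough}(b) are available. Under (A4), relation \eqref{Yexp} is an equality, and $\|Y_t-X_{t-1}\|=O(a_t^{-1}\|X_{t-1}\|)$.

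\emph{Step 1: bounded errors.} Let $\bar\xi_t=\xi_t1\{\|e_t\|\le t^{1/p}\}$. Then $\|\bar\xi_t\|\le t^{-\beta}$, and $\bar\xi_t=\xi_t$ eventually by (A3). Since $E_{t-1}\|e_t\|^p=O(1)$, the discarded part of $e_t$ has first and second conditional moments $O(t^{1/p-1})$ and $O(t^{2/p-1})$. As $\epsilon/2+1/p<1$ and $p>2$, we obtain
\begin{equation}\label{mom}
E_{t-1}\bar\xi_t=\rho_to_*,\qquad E_{t-1}\bar\xi_t\bar\xi_t^T=\rho_t(\Sigma+o_*).
\end{equation}

\emph{Step 2: reversing (V1).} We measure distances from the point $-\vartheta_tu_*$, which lies just behind the vertex. Put
\[
\tilde Y_t=Y_t+\vartheta_tu_*,\qquad
\tilde V_t=\|X_t+\vartheta_tu_*\|^2,\qquad
\hat V_t=\|\tilde Y_t+\bar\xi_t\|^2 .
\]
Then $\tilde V_t=V_t+o_*$. We claim that
\begin{equation}\label{reverse}
\tilde V_t\ge\hat V_t\quad\text{eventually}.
\end{equation}
By \eqref{apriori}, $\|\Delta_t\|<t^{-\epsilon/4}$ eventually. The constraint on the radius is then inactive, and $X_t=\Phi_{\Lambda_t}(Y_t+\bar\xi_t)$. Let $r_t=Y_t+\bar\xi_t-X_t$. Since $X_{t-1}\in\Lambda_{t-1}$, and the half-angles of consecutive cones differ by $O(1/t)$,
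\[
\|r_t\|\le\operatorname{dist}(X_{t-1},\Lambda_t)+\|Y_t-X_{t-1}\|+\|\bar\xi_t\|=O(t^{-\beta})=o(\vartheta_t^2).
\]
Projection onto a convex cone satisfies $r_t^TX_t=0$ and $r_t^Tx\le0$ for all $x\in\Lambda_t$. The cone contains the ball with centre $u_*$ and radius $\vartheta_t$, so $r_t^Tu_*\le-\vartheta_t\|r_t\|$. Therefore
\[
\hat V_t=\tilde V_t+2\vartheta_tr_t^Tu_*+\|r_t\|^2
\le\tilde V_t-\|r_t\|\big(2\vartheta_t^2-\|r_t\|\big),
\]
which proves \eqref{reverse}.

\emph{Step 3: a positive drift.} Write $v=\tilde V_{t-1}$ and $y=\|\tilde Y_t\|^2$. We have $X_{t-1}=\|X_{t-1}\|u_*+o_*$, and $u_*^TM_tu_*=u_*^T\Sigma u_*=s_*$ in both cases. Hence
\[
X_{t-1}^TM_tX_{t-1}=s_*v+o_*,\qquad\tilde Y_t^T\Sigma\tilde Y_t=s_*v+o_* .
\]
Furthermore,
\begin{align*}
y-v&=\|Y_t\|^2-V_{t-1}+2\vartheta_tu_*^T(Y_t-X_{t-1})
+2(\vartheta_t-\vartheta_{t-1})u_*^TX_{t-1}+\vartheta_t^2-\vartheta_{t-1}^2\\
&=-\rho_t(s_*v+o_*).
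\end{align*}
Let $f$ be associated in Lemma \ref{scale} with $k(x)=1-d/(2d+x)$. For large $t$, part (b) of that lemma applies to $\tilde Y_t$ and $\bar\xi_t$ with $L=1$ and $w=1+y$. Together with \eqref{mom} and $\|\bar\xi_t\|\le t^{-\beta}$, it gives
\[
E_{t-1}f(\hat V_t)=f(y)+f'(y)\rho_t\big[ds_*+k(y)s_*v+o_*\big].
\]
Now $f(y)\ge f(v)+f'(v)(y-v)$, $f'(y)=f'(v)(1+o_*)$ and $k(y)=k(v)+o_*$. Since $d-v+vk(v)=2d^2/(2d+v)$, we get
\begin{equation}\label{sub}
E_{t-1}f(\hat V_t)\ge f(v)+f'(v)\rho_t\Big[\frac{2d^2s_*}{2d+v}+o_*\Big]
\ge f(\tilde V_{t-1})+c_0\rho_t
\end{equation}
eventually. The last inequality uses \eqref{apriori} and $f'(v)\ge e^{v/4}$.

\emph{Step 4: the boundary is crossed.} Let $\Omega_0$ be the event that $\tilde V_t\le\psi_t$ for all large $t$. Put
\[
F_t=f(\psi_t),\qquad W_t=\max\Big\{0,\,2-\frac{f(\hat V_t)}{F_t}\Big\},\qquad
\chi_t=\frac{f(\tilde V_{t-1})}{F_{t-1}}\Big(1-\frac{F_{t-1}}{F_t}\Big).
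\]
On $\Omega_0$, the $\cf_{t-1}$-measurable inequality $(\|\tilde Y_t\|+t^{-\beta})^2\le\psi_t+1$ holds for large $t$. It implies $f(\hat V_t)\le e^{1/2}F_t<2F_t$, and hence $E_{t-1}W_t=2-E_{t-1}f(\hat V_t)/F_t$. By \eqref{reverse} and \eqref{sub}, on $\Omega_0$ and for large $t$,
\begin{equation}\label{W}
E_{t-1}W_t\le W_{t-1}+\chi_t-c_0\rho_t/F_t .
\end{equation}
For $0\le x\le\psi$ and $\psi\ge1$ we have $\psi\le(1+x)(1+\psi-x)$. By Lemma \ref{scale}(a), it follows that
\[
f(x)/f(\psi)\le e^{-(\psi-x)/4}\le c(1+x)^2\psi^{-2}.
\]
Also $1-F_{t-1}/F_t\le\min(1,\psi_t-\psi_{t-1})$. So, on $\Omega_0$ and for large $t$,
\[
\chi_t\le c(1+V_{t-1})^2p_t,\qquad
p_t:=\frac{\min(1,\psi_t-\psi_{t-1})}{\psi_{t-1}^2}\le4\int_{\psi_{t-1}}^{\psi_t}\frac{dx}{x^2}.
\]
The sequence $p_t$ is non-random and summable. Thus $\sum_t\chi_t<\infty$ on $\Omega_0$ by Lemma \ref{rough}(b). Now \eqref{W} and Lemma \ref{RS}(a) give $\sum_t\rho_t/F_t<\infty$ almost surely on $\Omega_0$. This series diverges by assumption and Lemma \ref{scale}(c), so $P(\Omega_0)=0$.

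The series in \eqref{test} still diverges when a positive integer is added to $\psi_t$. Since $\tilde V_t-V_t\to0$, the theorem follows. \epf

\begin{corollary}\label{iff}
Let $\gamma_t=t^{-\epsilon}\I$ and $R_t=R$, where
\[
R(z)=-A(z-z^0)+O(\|z-z^0\|^{1+\eta})\quad\text{as }z\to z^0 .
\]
Let the errors $\ve_t$ be identically distributed and independent of $\cf_{t-1}$, with covariance $\Sigma$ and a finite moment of order $p>2/\epsilon$. For a non-random non-decreasing sequence $\psi_t\ge1$, the following are equivalent:
\begin{description}
\item[(i)] $\|Z_t-z^0\|^2\le\sigma^2t^{-\epsilon}\ell_t\psi_t$ eventually, for every admissible sequence $U_t$ under which $Z_t\to z^0$;
\item[(ii)] the same bound holds eventually for $U_t=U_t^*$;
\item[(iii)] $\sum_tt^{-\epsilon}\ell_t^{-1}\psi_t^{d/2}e^{-\psi_t/2}<\infty$.
\end{description}
\end{corollary}

\pf Conditions (A1)--(A4) hold whenever $Z_t\to z^0$. So (iii) implies (i) by Theorem \ref{upper}, and (ii) implies (iii) by Theorem \ref{lower}. Finally, (ii) is a special case of (i). \epf

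\begin{remark}{\rm
In this setting, the bound
\[
\|Z_t-z^0\|^2\le\sigma^2\times
\begin{cases}
t^{-\epsilon}\,[\,2(1-\epsilon)\log t+\kappa\log_2t\,],&\epsilon<1,\\
t^{-1}\,[\,2\log_2t+\kappa\log_3t\,],&\epsilon=1,\text{ regular case},\\
t^{-1}\log t\,[\,2\log_3t+\kappa\log_4t\,],&\epsilon=1,\text{ critical case},
\end{cases}
\]
holds eventually for all the truncations in (i) if and only if $\kappa>d+2$.

Every real $d\ge1$ occurs with $m=2$: take $\epsilon=1$, $A=\operatorname{diag}(1,d)$ and $\Sigma=\operatorname{diag}(1,d-1)$. Hence, for each $d\ge1$, condition \eqref{test} in Theorem \ref{main} cannot be weakened.
}\end{remark}

\begin{remark}{\rm
Truncations can increase the leading constant. Let $\epsilon=1$ and $M>0$. Without truncations, the role of $\sigma^2$ in the law of the iterated logarithm is played by $\lambda_{\max}(\Pi)$, where $A\Pi+\Pi A^T-\Pi=\Sigma$ (Pelletier (1998), Koval and Schwabe (2003)). For
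\[
A=\begin{pmatrix}1&1\\-1&1\end{pmatrix},\qquad
\Sigma=\begin{pmatrix}2&0\\0&1\end{pmatrix},
\]
one finds $\lambda_{\max}(\Pi)=(3+5^{-1/2})/2$, which is less than $\sigma^2=2$.
}\end{remark}

\begin{remark}{\rm
(a) The exponent $2/\epsilon$ in (A3) cannot be lowered. Without truncations, $e_t=a_t(\Delta_t-\Delta_{t-1})-b_t$, so the conclusion of Theorem \ref{upper} forces $\|e_t\|=O(t^{\epsilon/2}\log t)$. For i.i.d.\ errors, this requires all moments of order below $2/\epsilon$.

(b) Theorem \ref{lower} is stated under a slightly stronger moment condition. For $\epsilon=1$ such a gap is already present for sample means, where the divergence half of \eqref{intro} can fail with only two moments (see Einmahl (2021)).

(c) The condition $M\ge0$ cannot be dropped. Let $\epsilon=1$, $R(z)=-A(z-z^0)$, and $u^TAu=\mu\in(0,1/2)$ for a unit vector $u$. Truncation to the line $z^0+\R u$ gives the recursion $x_t=(1-\mu/t)x_{t-1}+u^T\ve_t/t$. For independent standard Gaussian errors, $t^\mu x_t$ has a non-zero limit. This happens however large the real parts of the eigenvalues of $A$ are.
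}\end{remark}

\section{Special models and examples}

\subsection{Recursive likelihood estimation}

Let $x_t$ be i.i.d.\ observations with true parameter $\theta$, score $l(x,z)$ and Fisher information $i(z)$. Consider the estimator
\[
\hat\theta_t=\Phi_{U_t}\big(\hat\theta_{t-1}+t^{-1}i(\hat\theta_{t-1})^{-1}l(x_t,\hat\theta_{t-1})\big).
\]
Let the sets $U_t$ be admissible with diameters tending to zero, for instance suitable balls around an auxiliary estimator. Assume that, for $z$ near $\theta$, the matrix $i(z)$ is invertible and Lipschitz, and
\[
E_\theta l(x_1,z)=-i(\theta)(z-\theta)+O(\|z-\theta\|^2),\qquad
\|l(x,z)-l(x,\theta)\|\le\bar l(x)\|z-\theta\|,
\]
where $E_\theta\bar l(x_1)^2<\infty$. Then (A4) holds with $A=\I$ and $\Sigma=i(\theta)^{-1}$. Also (A3) holds with $\zeta=c(1+\bar l(x_1)+\|l(x_1,\theta)\|)$. Writing $\lambda$ for the largest eigenvalue of $i(\theta)^{-1}$, we obtain from Theorem \ref{upper}
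\[
\limsup_{t\to\infty}\frac{t\|\hat\theta_t-\theta\|^2-2\lambda\log_2t}{\log_3t}\le2\lambda+\tr i(\theta)^{-1}.
\]
The truncations may act infinitely often. If $\zeta$ has a finite moment of some order $p>2$, Theorem \ref{lower} gives equality for $U_t=U_t^*$.

\subsection{Projected stochastic gradient descent}

Let $R=-\nabla F$, where $\nabla F$ vanishes at $z^0$ and is H\"older continuous there. Assume that $(z-z^0)^T\nabla F(z)\ge\mu\|z-z^0\|^2$ near $z^0$, with $\mu>0$, and take $\gamma_t=(a/t)\I$ with $2a\mu>1$. Let the errors satisfy (A3) and have conditional covariance at most $\Gamma\ne0$. If $Z_t\to z^0$, Theorem \ref{upper} applies with $A=a\mu\I$ and $\Sigma=a^2\Gamma$. In particular,
\[
\limsup_{t\to\infty}\frac{t\|Z_t-z^0\|^2}{\log_2t}\le\frac{2a^2\lambda_{\max}(\Gamma)}{2a\mu-1}.
\]
By Corollary \ref{iff}, this constant is attained for a quadratic $F$. Thus, for these problems, the order $t^{-1}\log_2t$ found by Pham, Rinaldo and Sarkar (2025) holds almost surely with the best constant and without exponential moments.

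\subsection{Linear procedures and autoregression}

Let $R_t(z)=\beta_t(z^0-z)$ with predictable symmetric matrices $\beta_t\ge0$, and let $\gamma_t^{-1}=\I+\sum_{j=1}^t\beta_j$. Choose $C_t=\gamma_t^{-2}$. Then $Y_t=X_{t-1}$, $\xi_t=\ve_t$ and $\ck_t=S_t$. So (N1) holds with $q_t=1$ whenever
\[
E_{t-1}\ve_t\ve_t^T\le s_t\I,\qquad E_{t-1}\|\ve_t\|^2\le ds_t .
\]
Under (V1) and (N2), Corollary \ref{auto} bounds $\|\gamma_t^{-1}(Z_t-z^0)\|^2/B_t$, where $B_t=1+\sum_{j=1}^ts_j$. No limit behaviour of $\gamma_t$ is required.

For example, let $x_t=\theta x_{t-1}+\nu_t$ be scalar, with $E_{t-1}\nu_t=0$ and $E_{t-1}\nu_t^2\le1$. The truncated recursive least squares estimator $\hat\theta_t$ corresponds to $\beta_t=s_t=x_{t-1}^2$, $\ve_t=x_{t-1}\nu_t$ and $d=1$. Here (V1) is automatic and $\tau_t\le3+\log B_t$. If $B_t\to\infty$ and $x_{t-1}^2\nu_t^2=O(B_t(\log_2B_t)^{-8})$, then for every admissible sequence $U_t$ and every $\kappa>3$,
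\[
B_t(\hat\theta_t-\theta)^2\le2\log_2B_t+\kappa\log_3B_t\quad\text{eventually}.
\]
Both assumptions hold for the stationary process with $|\theta|<1$ and non-degenerate i.i.d.\ innovations having a moment of order $p>2$. Indeed, $B_t/t$ then has a positive limit, and $x_{t-1}\nu_t=o(t^{1/p})$.

\section{Appendix}

\begin{lemma}\label{RS}
Let $W_t\ge0$ be adapted, with $E_{t-1}W_t<\infty$, and let $\chi_t,\pi_t\ge0$ be predictable.
\begin{description}
\item[(a)] On the event where $\sum_t\chi_t<\infty$ and $E_{t-1}W_t\le W_{t-1}+\chi_t-\pi_t$ for all large $t$, the process $W_t$ has a finite limit and $\sum_t\pi_t<\infty$.
\item[(b)] Let $E_{t-1}W_t\le W_{t-1}+\chi_t$ eventually, and let $F_t>0$ be predictable and non-decreasing. On $\{\sum_t\chi_t/F_t<\infty\}$, the ratio $W_t/F_t$ has a finite limit. This limit is zero if $F_t\to\infty$.
\end{description}
\end{lemma}

\pf When the inequality in (a) holds almost surely for every $t$, this is the theorem of Robbins and Siegmund (1971). To reduce to that case, add to $\chi_t$ the positive part of $E_{t-1}W_t-W_{t-1}-\chi_t+\pi_t$. On the stated event, only finitely many terms change.

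For (b), apply (a) to $W_t/F_t$, with $\chi_t/F_t$ in place of $\chi_t$ and with
\[
\pi_t=\frac{W_{t-1}}{F_{t-1}}\Big(1-\frac{F_{t-1}}{F_t}\Big).
\]
If $F_t\to\infty$, then $\sum_t(1-F_{t-1}/F_t)=\infty$, so the limit must be zero. \epf

\begin{lemma}\label{scale}
Let $k:[0,\infty)\to[1/2,1]$ be non-decreasing and $1$-Lipschitz. For $v\ge0$ and $Y,\xi\in\R^m$, with $y=\|Y\|^2$, define
\begin{align*}
f(v)&=2+\int_0^v\exp\Big(\frac12\int_0^xk(r)\,dr\Big)dx,\\
H(Y,\xi)&=f(y)+f'(y)\big[2Y^T\xi+\|\xi\|^2+k(y)(Y^T\xi)^2\big].
\end{align*}
\begin{description}
\item[(a)] The function $f$ is increasing and convex, $f/4\le f'\le f/2$, and $H\ge0$.
\item[(b)] If $L,w\ge1$, $\|Y\|\le L\sqrt w$ and $\|\xi\|\le L/\sqrt w$, then
\[
\big|f(\|Y+\xi\|^2)-H(Y,\xi)\big|\le c_Lf'(y)w^{3/2}\|\xi\|^3,
\]
where $c_L$ depends only on $L$, and in particular not on $k$.
\item[(c)] If $k(v)=1-d/v+O(v^{-1-\alpha})$ as $v\to\infty$ for some $\alpha>0$, then $f(v)v^{d/2}e^{-v/2}$ lies between two positive constants for $v\ge1$.
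\end{description}
\end{lemma}

\pf (a) We have $f''=kf'/2>0$, $f(0)=2$ and $f'(0)=1$. So $f'-f/2$ is non-increasing and starts at $0$, while $f'-f/4$ is non-decreasing and starts at $1/2$. Also $2a+k(y)a^2\ge-1/k(y)\ge-2$ for all real $a$. Hence $H\ge f(y)-2f'(y)\ge0$.

(b) Put $x=2Y^T\xi+\|\xi\|^2$, so that $|x|\le3L\sqrt w\|\xi\|\le3L^2$. The function $f''$ is locally Lipschitz, and $0\le f'''=(k'/2+k^2/4)f'\le f'$ almost everywhere. Between $y$ and $y+x$ we have $f'\le e^{|x|/2}f'(y)$. By Taylor's formula,
\[
\big|f(y+x)-f(y)-f'(y)[x+k(y)x^2/4]\big|\le\tfrac16e^{3L^2/2}f'(y)|x|^3 .
\]
It remains to note that $|x^2/4-(Y^T\xi)^2|\le2L\sqrt w\|\xi\|^3$.

(c) Integration gives $\log f'(v)=v/2-(d/2)\log v+O(1)$ for $v\ge1$. Now apply (a). \epf

\end{document}
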